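\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\True}{\mathrm{True}}
\newcommand{\False}{\mathrm{False}}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\Skip}{\mathbf{skip}}
\newcommand{\Assert}[1]{\mathbf{assert}(#1)}
\newcommand{\Call}[1]{\mathbf{call}(#1)}
\newcommand{\If}[3]{\mathbf{if}\ #1\ \mathbf{then}\ #2\ \mathbf{else}\ #3}
\newcommand{\While}[3]{\mathbf{while}\ #1\ \mathbf{inv}\ #2\ \mathbf{do}\ #3}
\newcommand{\run}[4]{\langle #1,#2\rangle\xrightarrow{#3}#4}
\newcommand{\frun}[3]{\langle #1,#2\rangle\rightarrow #3}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Tc}{\mathcal{T}_c}
\newcommand{\Ta}{\mathcal{T}_a}
\newcommand{\Tcr}{\mathcal{T}_{cr}}
\newcommand{\Tar}{\mathcal{T}_{ar}}
\newcommand{\Tpr}{\mathcal{T}_{pr}}
\newcommand{\Tfr}{\mathcal{T}_{fr}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\rpre}{\widehat{\mathrm{pre}}}
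\newcommand{\rpost}{\widehat{\mathrm{post}}}
\newcommand{\rphi}{\widehat{\phi}}
\newcommand{\bs}{\bar\sigma}

\begin{document}

\title{A Direct Soundness Proof for VCGen-based Modular Verification of Relational Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A relational property constrains several program executions at once. Blatter, Kosmatov, Prevosto and Le Gall defined an optimized verification condition generator (VCGen) that can both prove and reuse relational contracts, for a While language with pointers and mutually recursive procedures. They showed that it is sound for partial correctness. Their development passes through a second, naive VCGen, a comparison of the two generators, and recursion theorems for Hoare triples. We give a short, self-contained proof of the same theorem, for any finite number of executions and with no added hypothesis, that uses none of these. It rests on one lemma: when the contracts and the auxiliary conditions hold, a terminating run reduces the main verification condition to its continuation applied to $\True$, whatever that continuation is. The lemma applies to several runs by repetition and, combined with classical finite unfolding, it also settles recursion. The proof is given in full; it has not been mechanized.
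\end{abstract}

\section{Introduction}

In deductive verification~\cite{Hoare69}, a procedure is specified by a contract about one of its executions. Monotonicity, non-interference and program equivalence are requirements of another kind, because they compare executions. They are called \emph{relational properties}~\cite{Benton04}. Blatter, Kosmatov, Prevosto and Le Gall~\cite{BKPL22b} verify them with an optimized verification condition generator (VCGen) in the style of Flanagan and Saxe~\cite{FS01}. Their method is modular: a relational contract may be used in the proof of other contracts, and in its own. Their main result~\cite[Th.~4]{BKPL22b} states that if the generated conditions are valid, then the property holds of all terminating executions.

\paragraph{Motivation.}
The only proof of this result that we know of is the Coq development accompanying~\cite{BKPL22b}. As described in~\cite{BKPL22a,BKPL22b}, it has several layers. A naive VCGen is proved sound for Hoare triples. Three lemmas show that the optimized conditions imply the naive ones. A theory of inlining yields recursion theorems for ordinary and for relational triples. Finally, soundness is carried from one command to $n$ commands. We look for an argument that can be read and checked as a whole.

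Such an argument has two difficulties to face. First, the optimized VCGen threads a single continuation through both branches of each conditional and through all $n$ commands, so its subformulas are not the verification conditions of Hoare triples for the subcommands. Second, the contracts are assumed while they are being proved.

\begin{example}[circular reasoning]\label{ex:intro}
Give a procedure the body $\Skip$, the precondition $\True$ and the postcondition $\False$. The assumption that this procedure meets its contract is contradictory, so it implies everything, including the contract. To exclude this, the VCGen checks the bodies against \emph{every} implementation of the callees that meets the contracts. A soundness proof has to supply suitable implementations. \qed
\end{example}

\paragraph{Approach.}
The main verification condition of a command $c$ has the form $\Tc\sem{c}(\sigma,\sigma',f)$. It passes to the continuation $f$ a formula describing how $c$ may lead from state $\sigma$ to state $\sigma'$. Along an actual run, that description is true, provided that the contracts and the auxiliary conditions hold. We therefore prove, under these provisos,
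\[
  \Tc\sem{c}(\sigma,\sigma',f)\ \Rightarrow\ f(\True)
  \qquad\text{for every } f .
\]
Since $f$ is arbitrary, the statement goes through a plain structural induction. For the same reason, $f$ may contain the conditions of the other $n-1$ commands, so the relational case follows by repetition. We state this for runs in which each call has been replaced by call-free code. In that form it is also the induction step for recursion: it carries the contracts from one finite unfolding of the procedures to the next.

\paragraph{Contributions.}
The language, the VCGen and the theorem are those of~\cite{BKPL22b}, and finite unfolding is a classical device~\cite{ABO09} that is also used in~\cite{BKPL22a}. What we contribute is:
\begin{itemize}
\item the induction invariant above (Lemma~\ref{lem:key}), which links the optimized VCGen directly to the operational semantics;
\item a complete proof of~\cite[Th.~4]{BKPL22b} from it (Theorem~\ref{th:main}), with no second VCGen, no rules of Hoare logic, no recursion theorem and no appeal to cited results.
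\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:lang} recalls the language and defines the unfoldings. Section~\ref{sec:rel} recalls relational correctness. Section~\ref{sec:vcg} presents the VCGen and proves the key lemma, from which Section~\ref{sec:main} derives the theorem. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and conclude.

\section{Syntax and Semantics of the Language}\label{sec:lang}

\subsection{States, Contracts, and Commands}

A \emph{state} $\sigma\in\Sigma$ is a function $\mathbb N\to\mathbb N$, where $\sigma(\ell)$ is the content of location $x_\ell$. The state $\sigma[\ell/v]$ maps $\ell$ to $v$ and agrees with $\sigma$ elsewhere. Let $\Bool=\{\True,\False\}$. In every state $\sigma$, an arithmetic expression $a$ has a value $a(\sigma)\in\mathbb N$ and a Boolean expression $b$ has a value $b(\sigma)\in\Bool$. Expressions may dereference locations and take their addresses, but their syntax plays no role here.

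With $y$ ranging over procedure names and $P,I$ over predicates on states, the \emph{commands} are
\begin{align*}
 c ::={}& \Skip \mid x_\ell:=a \mid {*x_\ell}:=a \mid \Assert{P} \mid \Call{y} \mid c_0;c_1\\
   &\mid \If{b}{c_0}{c_1} \mid \While{b}{I}{c_0}.
\end{align*}
A \emph{procedure environment} $\psi$ maps each name $y$ to a command $\psi(y)$, its body. A \emph{contract environment} $\phi$ gives each name a precondition $\pre_\phi(y)$ on states and a postcondition $\post_\phi(y)$ on pairs of states.

\subsection{Operational Semantics}

A \emph{run} is a judgment $\run{c}{\sigma}{\psi}{\sigma'}$ that has a finite derivation by the rules of Fig.~\ref{fig:sem}.

\begin{figure}[tb]
\small
\begin{gather*}
\run{\Skip}{\sigma}{\psi}{\sigma}\qquad
\run{\Assert{P}}{\sigma}{\psi}{\sigma}\\[1mm]
\run{x_\ell:=a}{\sigma}{\psi}{\sigma[\ell/a(\sigma)]}\qquad
\run{{*x_\ell}:=a}{\sigma}{\psi}{\sigma[\sigma(\ell)/a(\sigma)]}\\[1mm]
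\frac{\run{c_0}{\sigma}{\psi}{\tau}\quad\run{c_1}{\tau}{\psi}{\sigma'}}
     {\run{c_0;c_1}{\sigma}{\psi}{\sigma'}}\qquad
\frac{\run{\psi(y)}{\sigma}{\psi}{\sigma'}}{\run{\Call{y}}{\sigma}{\psi}{\sigma'}}\\[1mm]
\frac{b(\sigma)\quad\run{c_0}{\sigma}{\psi}{\sigma'}}
     {\run{\If{b}{c_0}{c_1}}{\sigma}{\psi}{\sigma'}}\qquad
\frac{\neg b(\sigma)\quad\run{c_1}{\sigma}{\psi}{\sigma'}}
     {\run{\If{b}{c_0}{c_1}}{\sigma}{\psi}{\sigma'}}\\[1mm]
\frac{\neg b(\sigma)}{\run{w}{\sigma}{\psi}{\sigma}}\qquad
\frac{b(\sigma)\quad\run{c_0}{\sigma}{\psi}{\tau}\quad\run{w}{\tau}{\psi}{\sigma'}}
     {\run{w}{\sigma}{\psi}{\sigma'}}
\end{gather*}
\caption{Semantics of commands, where $w$ is $\While{b}{I}{c_0}$.}
\label{fig:sem}
\end{figure}

The runs of a command that contains no call do not depend on the environment, so we write them $\frun{c}{\sigma}{\sigma'}$. An environment $\theta$ is \emph{call-free} if none of its bodies contains a call. For such a $\theta$, the call rule gives
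\begin{equation}\label{eq:call}
  \run{\Call{y}}{\sigma}{\theta}{\sigma'}
  \quad\Longleftrightarrow\quad
  \frun{\theta(y)}{\sigma}{\sigma'} ,
\end{equation}
and we write $c[\theta]$ for the call-free command obtained from $c$ by replacing each $\Call{y}$ with $\theta(y)$.

\subsection{Finite Unfoldings}

\begin{definition}[Unfoldings]\label{def:unfold}
The \emph{unfoldings} of $\psi$ are the call-free environments $\theta_0,\theta_1,\dots$ given by
\[
 \theta_0(y)\triangleq\While{\mathit{true}}{(\lambda\sigma.\True)}{\Skip},
 \qquad
 \theta_{k+1}(y)\triangleq\psi(y)[\theta_k].
\]
\end{definition}

\begin{lemma}\label{lem:unfold}
If $\run{c}{\sigma}{\psi}{\sigma'}$, then $\frun{c[\theta_k]}{\sigma}{\sigma'}$ for all sufficiently large $k$.
\end{lemma}

\begin{proof}
We use induction on the derivation. For the call rule, the claim is the induction hypothesis with $k$ shifted by one, because $\Call{y}[\theta_{k+1}]=\psi(y)[\theta_k]$. Any other rule has at most two runs as premises. For every $k$ large enough for both, the same rule applies to the substituted commands. \qed
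\end{proof}

\section{Relational Correctness}\label{sec:rel}

A bar denotes a finite sequence, as in $\bar c=(c_1,\dots,c_n)$. Sequences used together have the same length, and $n\ge1$ unless stated otherwise. The notations $\psi(\bar y)$, $\Call{\bar y}$ and $\bar c[\theta]$ are componentwise, and $\run{\bar c}{\bs}{\psi}{\bs'}$ means that $\run{c_i}{\sigma_i}{\psi}{\sigma'_i}$ for every $i$. Lemma~\ref{lem:unfold} holds for sequences too: take the largest of the $n$ thresholds.

\begin{definition}[Relational Hoare Triple]
For predicates $\widehat P$ on $n$ states and $\widehat Q$ on $2n$ states,
\[
 \psi:\{\widehat P\}\,\bar c\,\{\widehat Q\}\ \triangleq\
 \forall\bs,\bs'.\ \widehat P(\bs)\wedge\run{\bar c}{\bs}{\psi}{\bs'}
 \ \Rightarrow\ \widehat Q(\bs,\bs').
\]
\end{definition}

A \emph{relational contract environment} $\rphi$ gives every sequence $\bar y$ of $n$ names a precondition $\rpre(\bar y)$ on $n$ states and a postcondition $\rpost(\bar y)$ on $2n$ states. Unspecified contracts are trivial. From now on $\rphi$ is arbitrary but fixed, and we omit it from the notation. The VCGen uses it in two ways.

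\begin{definition}[Functions $\Tpr$ and $L$]
The formula $\Tpr(\psi)$ says that the procedures of $\psi$ meet all the relational contracts:
\[
 \Tpr(\psi)\triangleq\forall\bar y,\bs,\bs'.\
 \run{\Call{\bar y}}{\bs}{\psi}{\bs'}\wedge\rpre(\bar y)(\bs)
 \Rightarrow\rpost(\bar y)(\bs,\bs').
\]
The contract environment $L(\psi)$ keeps the contracts of one-element sequences and records that the call took place:
\begin{align*}
 \pre_{L(\psi)}(y)(\sigma)&\triangleq\rpre(y)(\sigma),\\
 \post_{L(\psi)}(y)(\sigma,\sigma')&\triangleq
   \rpost(y)(\sigma,\sigma')\wedge\run{\Call{y}}{\sigma}{\psi}{\sigma'}.
\end{align*}
\end{definition}

\section{The Optimized Verification Condition Generator}\label{sec:vcg}

\subsection{Main and Auxiliary Conditions}

We identify a formula, once its free variables have values, with its truth value. Every continuation in the generated conditions is built from its argument by connectives and quantifiers, so it denotes a function $\Bool\to\Bool$.

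\begin{definition}[Functions $\Tc$ and $\Ta$]
For a contract environment $\phi$ and $f:\Bool\to\Bool$, Fig.~\ref{fig:vcg} defines the \emph{main condition} $\Tc^\phi\sem{c}(\sigma,\sigma',f)$ and the \emph{auxiliary condition} $\Ta^\phi\sem{c}(\sigma)$. The superscript is dropped when $\phi$ is fixed.
\end{definition}

\begin{figure}[tb]
\small
\begin{align*}
\Tc\sem{\Skip}(\sigma,\sigma',f)&\triangleq f(\sigma=\sigma')\\
\Tc\sem{x_\ell:=a}(\sigma,\sigma',f)&\triangleq f(\sigma'=\sigma[\ell/a(\sigma)])\\
\Tc\sem{{*x_\ell}:=a}(\sigma,\sigma',f)&\triangleq f(\sigma'=\sigma[\sigma(\ell)/a(\sigma)])\\
\Tc\sem{\Assert{P}}(\sigma,\sigma',f)&\triangleq f(P(\sigma)\wedge\sigma=\sigma')\\
\Tc\sem{\Call{y}}(\sigma,\sigma',f)&\triangleq
   f(\pre_\phi(y)(\sigma)\wedge\post_\phi(y)(\sigma,\sigma'))\\
\Tc\sem{w}(\sigma,\sigma',f)&\triangleq f(I(\sigma)\wedge I(\sigma')\wedge\neg b(\sigma'))\\
\Tc\sem{c_0;c_1}(\sigma,\sigma',f)&\triangleq
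   \forall\tau.\ \Tc\sem{c_0}\bigl(\sigma,\tau,\lambda p_0.\,
   \Tc\sem{c_1}(\tau,\sigma',\lambda p_1.\,f(p_0\wedge p_1))\bigr)\\
\Tc\sem{u}(\sigma,\sigma',f)&\triangleq
   \Tc\sem{c_0}\bigl(\sigma,\sigma',\lambda p_0.\,
   \Tc\sem{c_1}(\sigma,\sigma',\lambda p_1.\\
 &\qquad f((b(\sigma)\Rightarrow p_0)\wedge(\neg b(\sigma)\Rightarrow p_1)))\bigr)
\end{align*}
\begin{align*}
\Ta\sem{c}(\sigma)&\triangleq\True\qquad\text{if $c$ is $\Skip$ or an assignment}\\
\Ta\sem{\Assert{P}}(\sigma)&\triangleq P(\sigma)\\
\Ta\sem{\Call{y}}(\sigma)&\triangleq\pre_\phi(y)(\sigma)\\
\Ta\sem{w}(\sigma)&\triangleq I(\sigma)\wedge
   \bigl(\forall\tau.\ I(\tau)\wedge b(\tau)\Rightarrow\Ta\sem{c_0}(\tau)\bigr)\\
 &\quad\wedge\bigl(\forall\tau,\tau'.\ I(\tau)\Rightarrow
   \Tc\sem{c_0}(\tau,\tau',\lambda p.\,p\Rightarrow I(\tau'))\bigr)\\
\Ta\sem{c_0;c_1}(\sigma)&\triangleq\Ta\sem{c_0}(\sigma)\wedge
   \forall\tau.\ \Tc\sem{c_0}(\sigma,\tau,\lambda p.\,p\Rightarrow\Ta\sem{c_1}(\tau))\\
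\Ta\sem{u}(\sigma)&\triangleq(b(\sigma)\Rightarrow\Ta\sem{c_0}(\sigma))\wedge
   (\neg b(\sigma)\Rightarrow\Ta\sem{c_1}(\sigma))
\end{align*}
\caption{The optimized VCGen, where $w$ is $\While{b}{I}{c_0}$ and $u$ is $\If{b}{c_0}{c_1}$.}
\label{fig:vcg}
\end{figure}

These are the functions of~\cite[Figs.~6 and~7]{BKPL22b}.\footnote{The guard of a conditional is evaluated in the initial state $\sigma$, as in~\cite{BKPL22a}. In~\cite{BKPL22b} this state is left implicit in Fig.~6 and is misprinted as an unbound $\sigma'$ in Fig.~7.}
Unrolling the definition shows that $\Tc\sem{c}(\sigma,\sigma',f)$ is a single application of $f$ under zero or more universal quantifiers over the nonempty set $\Sigma$. If $f$ is constant, these quantifiers are vacuous:
\begin{equation}\label{eq:const}
  \Tc\sem{c}(\sigma,\sigma',\lambda p.\,q)=q\qquad(q\in\Bool).
\end{equation}

\subsection{Verification Conditions along a Run}

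\begin{lemma}[Key Lemma]\label{lem:key}
Let $\theta$ be a call-free environment satisfying $\Tpr(\theta)$, and let $\phi=L(\theta)$. If $\frun{c[\theta]}{\sigma}{\sigma'}$ and $\Ta^\phi\sem{c}(\sigma)$, then for every $f:\Bool\to\Bool$,
\[
  \Tc^\phi\sem{c}(\sigma,\sigma',f)\ \Rightarrow\ f(\True).
\]
\end{lemma}

\begin{proof}
We use induction on $c$, for all $\sigma,\sigma'$ and $f$. In the first six clauses of Fig.~\ref{fig:vcg} the main condition has the form $f(r)$, so it suffices to show that $r$ is true.

\smallskip\noindent
\emph{Skip, assignments, assertion.} The equation in $r$ holds by the rule that derives the run. For an assertion, $P(\sigma)$ is the auxiliary condition.

\smallskip\noindent
\emph{Call.} Here $c[\theta]=\theta(y)$, so $\run{\Call{y}}{\sigma}{\theta}{\sigma'}$ by~\eqref{eq:call}. The auxiliary condition is $\rpre(y)(\sigma)$, and $\Tpr(\theta)$ then gives $\rpost(y)(\sigma,\sigma')$. These are the three conjuncts of $r$.

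\smallskip\noindent
\emph{Loop.} By the two loop rules, there are states $\sigma=\tau_0,\dots,\tau_m=\sigma'$ with $\neg b(\tau_m)$, and with $b(\tau_j)$ and $\frun{c_0[\theta]}{\tau_j}{\tau_{j+1}}$ for $j<m$. The auxiliary condition gives $I(\tau_0)$. If $j<m$ and $I(\tau_j)$ holds, it also gives
\[
 \Ta\sem{c_0}(\tau_j)\quad\text{and}\quad
 \Tc\sem{c_0}(\tau_j,\tau_{j+1},\lambda p.\,p\Rightarrow I(\tau_{j+1})),
\]
whence $I(\tau_{j+1})$ by the induction hypothesis for $c_0$. Thus $I(\tau_m)$ holds, and so does $r$.

\smallskip\noindent
\emph{Sequence.} Let $\tau$ be the intermediate state of the run. The auxiliary condition gives $\Ta\sem{c_0}(\sigma)$ and $\Tc\sem{c_0}(\sigma,\tau,\lambda p.\,p\Rightarrow\Ta\sem{c_1}(\tau))$, whence $\Ta\sem{c_1}(\tau)$ by the induction hypothesis for $c_0$. Now instantiate the quantifier of the main condition with $\tau$. The hypothesis for $c_0$ yields $\Tc\sem{c_1}(\tau,\sigma',\lambda p_1.\,f(\True\wedge p_1))$, and the hypothesis for $c_1$ then yields $f(\True)$.

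\smallskip\noindent
\emph{Conditional.} Let $i=0$ if $b(\sigma)$ holds and $i=1$ otherwise. Then $\frun{c_i[\theta]}{\sigma}{\sigma'}$ and $\Ta\sem{c_i}(\sigma)$ hold, and the main condition equals
\[
 \Tc\sem{c_0}\bigl(\sigma,\sigma',\lambda p_0.\,
 \Tc\sem{c_1}(\sigma,\sigma',\lambda p_1.\,f(p_i))\bigr).
\]
The variable $p_{1-i}$ is unused, so the continuation of $c_{1-i}$ is constant. By~\eqref{eq:const} the formula equals $\Tc\sem{c_i}(\sigma,\sigma',f)$, and the induction hypothesis for $c_i$ yields $f(\True)$. \qed
\end{proof}

\section{Soundness of Modular Relational Verification}\label{sec:main}

For a sequence of commands, the VCGen of~\cite[Sect.~6]{BKPL22b} conjoins the auxiliary conditions and nests the main ones.

\begin{definition}[Functions $\Tar$ and $\Tcr$]
Let $\Tar^\phi(\bar c,\bs)\triangleq\bigwedge_{i=1}^n\Ta^\phi\sem{c_i}(\sigma_i)$. For empty sequences, let $\Tcr^\phi(\bar c,\bs,\bs',f)\triangleq f(\True)$. For $n\ge1$, with the subscript ${<}n$ selecting the first $n-1$ components, let
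\begin{multline*}
 \Tcr^\phi(\bar c,\bs,\bs',f)\triangleq\\
 \Tc^\phi\sem{c_n}\bigl(\sigma_n,\sigma'_n,\lambda p.\,
 \Tcr^\phi(\bar c_{<n},\bs_{<n},\bs'_{<n},\lambda p'.\,f(p\wedge p'))\bigr).
\end{multline*}
\end{definition}

\begin{corollary}\label{cor:seq}
Let $\theta$ be a call-free environment satisfying $\Tpr(\theta)$, and let $q\in\Bool$. Then $q$ holds whenever
\[
 \frun{\bar c[\theta]}{\bs}{\bs'},\qquad
 \Tar^{L(\theta)}(\bar c,\bs)\qquad\text{and}\qquad
 \Tcr^{L(\theta)}(\bar c,\bs,\bs',\lambda p.\,p\Rightarrow q).
\]
\end{corollary}

\begin{proof}
Put $f=\lambda p.\,p\Rightarrow q$. Since $\lambda p'.\,f(\True\wedge p')$ is $f$, Lemma~\ref{lem:key} for $c_n$ turns $\Tcr(\bar c,\bs,\bs',f)$ into $\Tcr(\bar c_{<n},\bs_{<n},\bs'_{<n},f)$. After $n$ such steps we have $f(\True)$, which is $q$. \qed
\end{proof}

The last condition checks the bodies of $\psi$, with the calls they make interpreted in any environment $\psi'$ that meets the contracts.

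\begin{definition}[Function $\Tfr$]
\begin{multline*}
 \Tfr(\psi)\triangleq\forall\bar y,\bs,\bs',\psi'.\quad
 \rpre(\bar y)(\bs)\wedge\Tpr(\psi')\ \Rightarrow\\
 \Tar^{L(\psi')}(\psi(\bar y),\bs)\ \wedge\
 \Tcr^{L(\psi')}\bigl(\psi(\bar y),\bs,\bs',
   \lambda p.\,p\Rightarrow\rpost(\bar y)(\bs,\bs')\bigr).
\end{multline*}
\end{definition}

Up to notation, the following statement is~\cite[Th.~4]{BKPL22b}.

\begin{theorem}[Soundness of the Relational VCGen]\label{th:main}
Let $\rphi$ be a relational contract environment, $\psi$ a procedure environment, $\bar c$ a sequence of commands, and $\widehat P,\widehat Q$ a relational pre- and postcondition. Suppose that
\begin{gather}
 \Tfr(\psi),\label{h1}\\
 \forall\bs,\psi'.\ \widehat P(\bs)\wedge\Tpr(\psi)\Rightarrow
   \Tar^{L(\psi')}(\bar c,\bs),\label{h2}\\
 \forall\bs,\bs',\psi'.\ \widehat P(\bs)\wedge\Tpr(\psi)\Rightarrow
   \Tcr^{L(\psi')}\bigl(\bar c,\bs,\bs',\lambda p.\,p\Rightarrow\widehat Q(\bs,\bs')\bigr).\label{h3}
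\end{gather}
Then $\psi:\{\widehat P\}\,\bar c\,\{\widehat Q\}$.
\end{theorem}

\begin{proof}
Let $\theta_0,\theta_1,\dots$ be the unfoldings of $\psi$.

\smallskip\noindent
\emph{Step 1: $\Tpr(\theta_k)$ holds for every $k$.} No call terminates in $\theta_0$, so $\Tpr(\theta_0)$ holds vacuously. Assume $\Tpr(\theta_k)$, and suppose that $\rpre(\bar y)(\bs)$ and $\run{\Call{\bar y}}{\bs}{\theta_{k+1}}{\bs'}$. By~\eqref{eq:call} and Def.~\ref{def:unfold}, we have $\frun{\psi(\bar y)[\theta_k]}{\bs}{\bs'}$. Hypothesis~\eqref{h1} with $\psi'=\theta_k$ supplies the other two premises of Corollary~\ref{cor:seq} for the commands $\psi(\bar y)$ and $q=\rpost(\bar y)(\bs,\bs')$. Hence $q$ holds, which proves $\Tpr(\theta_{k+1})$.

\smallskip\noindent
\emph{Step 2: $\Tpr(\psi)$ holds.} Suppose that $\rpre(\bar y)(\bs)$ and $\run{\Call{\bar y}}{\bs}{\psi}{\bs'}$. By Lemma~\ref{lem:unfold} and~\eqref{eq:call}, we have $\run{\Call{\bar y}}{\bs}{\theta_k}{\bs'}$ for some $k$. Step~1 gives $\rpost(\bar y)(\bs,\bs')$.

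\smallskip\noindent
\emph{Step 3: the triple holds.} Suppose that $\widehat P(\bs)$ and $\run{\bar c}{\bs}{\psi}{\bs'}$. By Lemma~\ref{lem:unfold}, we have $\frun{\bar c[\theta_k]}{\bs}{\bs'}$ for some $k$, and $\Tpr(\theta_k)$ holds by Step~1. By Step~2 we may use~\eqref{h2} and~\eqref{h3} with $\psi'=\theta_k$. Corollary~\ref{cor:seq} then gives $\widehat Q(\bs,\bs')$. \qed
\end{proof}

\begin{remark}
In the worked example of~\cite[Sect.~6]{BKPL22b}, the assumed contracts and the recorded calls refer to the same quantified environment. This amounts to writing $\Tpr(\psi')$ in place of $\Tpr(\psi)$ in~\eqref{h2} and~\eqref{h3}. The proof covers that version too, and Step~2 is then unnecessary, because Step~1 already provides the premise for $\psi'=\theta_k$.
\end{remark}

\begin{example}
In Example~\ref{ex:intro}, $\Tpr(\psi)$ is false. Hence \eqref{h2}, \eqref{h3} and the instance $\psi'=\psi$ of~\eqref{h1} all hold vacuously, even for the false triple $\psi:\{\True\}\,\Skip\,\{\False\}$. So every proof of the theorem must use~\eqref{h1} for environments other than $\psi$. Here the instance $\psi'=\theta_0$ already rejects the contract, since it requires $\sigma=\sigma'\Rightarrow\False$ for all $\sigma,\sigma'$. \qed
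\end{example}

\section{Related Work}\label{sec:related}

\paragraph{The Original Proof.}
The closest work is that of Blatter et al.~\cite{BKPL22a,BKPL22b}. We compare with the proof as these papers describe it, and not with the text of the Coq scripts, which also establish results of independent interest. There are three differences.

First, they connect the optimized VCGen to the semantics through the naive one. This takes a structural induction for the soundness of the naive VCGen~\cite[Lemma~2]{BKPL22a} and two more for the comparison~\cite[Lemmas~1 and~2]{BKPL22b}. Lemma~\ref{lem:key} and the identity~\eqref{eq:const} replace all three. Their comparison lemma for $\Tc$ is stated for continuations $\lambda p.\,p\Rightarrow P(\sigma')$ and all final states. Fixing one run and allowing every continuation is what lets our induction hypothesis apply as it stands.

Second, to pass from one command to $n$, they recast a relational condition as a Hoare triple for the last command~\cite[Remark~1]{BKPL22a}. Here the same lemma is applied $n$ times and no triple is built.

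Third, they treat recursion by separate theorems~\cite[Ths.~1 and~2]{BKPL22b}, which rest on a theory of inliners~\cite[Lemma~1]{BKPL22a} and follow Apt, de Boer and Olderog~\cite[Ch.~4]{ABO09}. Our unfoldings are the same syntactic approximations, and Steps~1 and~2 follow the usual pattern of fixed-point induction. The saving is that Lemma~\ref{lem:key} speaks of $c[\theta]$ directly. As a result we need only the one implication of Lemma~\ref{lem:unfold}. We do not need its converse, the monotonicity of the unfoldings, or a substitution lemma relating $c[\theta]$ to $c$ executed in $\theta$.

\paragraph{Soundness of Verification Condition Generation.}
Compact verification conditions are due to Flanagan and Saxe~\cite{FS01}. Leino~\cite{Leino05} explained them by an identity that pulls the postcondition out of the weakest liberal precondition of a passive command. Homeier and Martin~\cite{HM96} mechanically verified a VCGen for mutually recursive procedures. Vogels, Jacobs and Piessens~\cite{VJP10} verified an efficient VCGen, and Parthasarathy, M\"uller and Summers~\cite{PMS21} certify runs of Boogie phase by phase. Reading the values of intermediate variables off a concrete execution, as our sequence case does, is a familiar idea from such proofs. These works concern properties of single executions.

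\paragraph{Relational Property Verification.}
Relational Hoare logic for two commands goes back to Benton~\cite{Benton04}. The mutual summaries of Hawblitzel et al.~\cite{HKLR13} are an earlier form of modular relational contract, for pairs of procedures, checked with a single-program verifier. Dardinier, Martin\v{c}ek and M\"uller~\cite{DMM26} give a sound and relatively complete logic for arbitrary quantifier alternation over the executions of several programs, in a language without procedures. None of these works treats the VCGen considered here.

\section{Conclusion}\label{sec:concl}

We have reproved the soundness, for partial correctness, of the relational VCGen of Blatter et al. Two facts suffice. When the contracts and auxiliary conditions hold, a run reduces the main condition to $f(\True)$; and finitely many runs fit in a common finite unfolding of the procedures. The proof places no restriction on aliasing, on recursion, or on the number and arities of the contracts. Natural next steps are to mechanize it and to see whether the same invariant extends to relational loop invariants.

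\end{document}
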